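\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\Tor}{\Theta^{\mathrm{or}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{When the Largest Singular Value Is Enough: Limits of Stochastic Set-Membership Estimation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic set-membership estimation keeps all parameters whose residual satisfies a high-probability bound on the largest singular value of the noise. We ask how much a better noise set can gain. As a benchmark we use an oracle that knows every singular value of the realized noise. For $n$ states and $n_z\ge n$ regressors, we characterize exactly when this oracle yields the same quadratic robust control certificates as the largest singular value alone. We then let $n\to\infty$, with a sample size $N$ between a large multiple of $n$ and a power of $n$. For persistently exciting regressors of controlled norm and noise with independent symmetric sub-Gaussian entries, the certificates coincide with high probability if $N\le n^{1/3-\varepsilon}n_z^2$, and they differ if $N\ge n^{1/3+\varepsilon}n_z^2$. The dynamics may be nonlinear and operate in closed loop. For Gaussian noise, $m$ white Gaussian inputs among the regressors, and $n_z^2/n\ll N\le n^{1-\varepsilon}m^2$, we further show that no noise set fixed before the experiment improves the worst-case error $2(n/N)^{1/4}$, not even in its leading constant.
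\end{abstract}

\section{Introduction}
A robust controller designed from data is only as good as the uncertainty set behind it. Set-membership estimation (SME) obtains this set from a set of admissible noise sequences, by keeping every parameter whose residual is admissible. If the noise set is a quadratic matrix inequality (QMI), stabilization and performance problems reduce to linear matrix inequalities without loss \cite{waarde2022,waarde2023}. For bounded noise with enough mass near the boundary of its support, SME converges at a rate of about $1/N$ \cite{li2024}, and a matching lower bound is known \cite{zeng2025}.

Br\"andle, Chatzikiriakos, Iannelli and Allg\"ower \cite{braendle2026} carried SME over to unbounded sub-Gaussian noise. They bound the largest singular value of the noise matrix and obtain a QMI whose radius is $O(N^{-1/4})$, whereas least squares converges as $N^{-1/2}$. They ask whether a finer noise set, for instance one that also bounds the smallest singular value, does better. Many such sets are available, because all singular values of a large noise matrix are sharply concentrated.

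Huang, Camlibel and van Waarde \cite{huang2026} compared deterministic Frobenius-norm bounds with QMIs. They observed that a quadratic certificate sees a parameter set only through its action on single vectors, and we borrow this observation. In statistics, radii of order $N^{-1/4}$ are familiar from confidence balls in Gaussian regression \cite{baraud2004}. It is also known that a rank-one increase of the covariance of size below $\sqrt{n/N}$, in a direction independent of the noise, cannot be detected with vanishing error \cite{onatski2013}. None of these works determines what a finer description of stochastic noise gains for control.

\paragraph*{Contribution}
We compare the QMI of \cite{braendle2026} with an oracle that is told all singular values of the realized noise. For $n_z\ge n$, an eigenvalue condition is necessary and sufficient for this information to be useless for quadratic robust control (Theorem~\ref{th:det}). Under Assumptions~\ref{as:noise} and~\ref{as:pe} and as $n\to\infty$, the condition changes from true to false at $N\approx n^{1/3}n_z^2$. The oracle starts to improve the order of the worst-case error only at $N\approx nn_z^2$ (Theorem~\ref{th:main}). Both thresholds are sharp up to factors $n^{\varepsilon}$. The main difficulty is that the regressors depend on the noise. We resolve it by showing that least squares lowers every eigenvalue of the noise Gram matrix (Proposition~\ref{pr:shift}). Finally, for Gaussian noise and sufficiently many white Gaussian inputs, we construct a wrong parameter whose residual has exactly the law of the noise. This bounds the error of every fixed noise set from below (Theorem~\ref{th:any}). The probabilistic results concern growing dimension and make no claim for fixed $n$ and $N\to\infty$.

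\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Eigenvalues are listed in increasing order. Asymptotic statements refer to a sequence of problems with $n\to\infty$, and w.h.p.\ means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Problem Setting}
As in \cite{braendle2026}, the system is
\begin{equation}\label{eq:sys}
x_{t+1}=\theta_*z_t+w_t,\qquad z_t=\phi(x_t,u_t),
\end{equation}
with $x_t,w_t\in\R^n$, $z_t\in\R^{n_z}$, a known lifting $\phi$ and an unknown matrix $\theta_*$. Inputs may be deterministic, random or generated by feedback. We only use that $z_t$ is a measurable function of $w_0,\dots,w_{t-1}$ and of a random element $\zeta$ that is independent of the noise. Stacking $N$ samples as columns gives $X=\theta_*Z+W$.

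\begin{assumption}\label{as:noise}
The entries $W_{it}$ are independent and symmetric with unit variance. For a constant $K$, they satisfy $\E e^{sW_{it}}\le e^{K^2s^2/2}$ for all $s\in\R$.
\end{assumption}

\begin{assumption}\label{as:pe}
For a constant $b$, w.h.p.
\[
b^{-1}I\preceq\tfrac1NZZ^\top\preceq bI,\qquad \max_t|z_t|^2\le bn_z .
\]
\end{assumption}

The first part of Assumption~\ref{as:pe} is the excitation condition of \cite{braendle2026}. The second part excludes data dominated by a few samples. It suffices that both hold after a deterministic invertible linear change of the regressor.

A noise set $\W\subseteq\R^{n\times N}$ yields the parameter set
\[
\Theta(\W)=\{\theta\mid R_\theta\in\W\},\qquad R_\theta=X-\theta Z .
\]
For $Z$ of full row rank, let $\hat\theta=XZ^\top(ZZ^\top)^{-1}$ be the least-squares estimate, and put
\[
S=R_{\hat\theta}R_{\hat\theta}^\top,\qquad H_\theta=(\theta-\hat\theta)(ZZ^\top)^{1/2}.
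\]
The normal equations give
\begin{align}
R_\theta R_\theta^\top&=S+H_\theta H_\theta^\top,\label{eq:gram}\\
E:=WW^\top-S&=WZ^\top(ZZ^\top)^{-1}ZW^\top\succeq0 .\label{eq:E}
\end{align}
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $WW^\top$, and $\mu_1\le\dots\le\mu_n$ those of $S$. The estimator of \cite{braendle2026} is
\[
\Theta_\tau=\{\theta\mid S+H_\theta H_\theta^\top\preceq\tau I\}.
\]
We consider thresholds $\tau_n=(\sqrt N+\sqrt n+t_n)^2$ with $t_n\ge0$. For Gaussian noise and failure probability $\delta$, the choice in \cite{braendle2026} is $t_n=\sqrt{2\log(2/\delta)}$.

We call $\W$ \emph{spectral} if membership depends only on singular values. Examples are one- and two-sided singular value bounds, Schatten-norm bounds, and their intersections. If such a set contains $W$, then $\Theta(\W)$ contains the oracle set
\[
\Tor=\{\theta\mid R_\theta R_\theta^\top\text{ has eigenvalues }\lambda_1,\dots,\lambda_n\}.
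\]
Lower bounds for $\Tor$ therefore apply to every spectral noise set that contains the true noise.

We judge a set $\Theta$ in two ways. First, a symmetric matrix $M$ whose leading $n_z\times n_z$ block is negative semidefinite is a \emph{certificate} for $\Theta$ if
\begin{equation}\label{eq:cert}
\begin{bmatrix}\theta^\top\\ I\end{bmatrix}^\top M\begin{bmatrix}\theta^\top\\ I\end{bmatrix}\succ0\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $\Cert(\Theta)$ be the set of all certificates. Quadratic stabilization and $\mathcal H_2$ and $\mathcal H_\infty$ design with a common Lyapunov function ask for an element of $\Cert(\Theta)$ of a prescribed form \cite{waarde2023,huang2026}. Sets with the same certificates thus admit the same controllers with the same guaranteed performance. Second, we use the worst-case prediction error
\[
\err(\Theta)=\sup_{\theta\in\Theta}\|(\theta-\theta_*)Z\|/\sqrt N,
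\]
with $\err(\emptyset)=0$. Under Assumption~\ref{as:pe}, it is within a factor $\sqrt b$ of $\sup_{\theta\in\Theta}\|\theta-\theta_*\|$.

\section{Limits of Set-Membership Estimation}
This section first characterizes the data for which the oracle gains nothing. It then determines the sample sizes at which such data occur, and finally turns to noise sets that are not spectral.

\subsection{An exact criterion}
\begin{theorem}\label{th:det}
Let $n_z\ge n$ and let $Z$ have full row rank. Then $\Cert(\Tor)=\Cert(\Theta_{\lambda_n})$ if and only if
\begin{equation}\label{eq:cross}
\mu_{i+1}\le\lambda_i\qquad\text{for }i=1,\dots,n-1 .
\end{equation}
\end{theorem}
\begin{proof}
Since $\Tor\subseteq\Theta_{\lambda_n}$, we always have $\Cert(\Theta_{\lambda_n})\subseteq\Cert(\Tor)$. For a unit vector $y$, put
\[
r(y)^2=y^\top(\lambda_nI-S)y .
\]
Every $\theta\in\Theta_{\lambda_n}$ satisfies $|H_\theta^\top y|\le r(y)$.

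Assume \eqref{eq:cross}. We claim that $\{H_\theta^\top y\mid\theta\in\Tor\}$ contains the sphere of radius $r(y)$. This is clear if $r(y)=0$, since $\theta_*\in\Tor$. Otherwise define
\[
h=(\lambda_nI-S)y/r(y),\qquad S_1=S+hh^\top .
\]
Then $S_1y=\lambda_ny$, and $S_1\preceq\lambda_nI$ by the Cauchy--Schwarz inequality. By rank-one interlacing, the other eigenvalues of $S_1$ satisfy $\nu_i\le\mu_{i+1}\le\lambda_i$ for $i<n$. Keep the eigenvectors of $S_1$, including $y$, and raise each $\nu_i$ to $\lambda_i$. The resulting matrix $S'$ satisfies $S'\succeq S$ and $S'y=\lambda_ny$. As $n_z\ge n$, we can write $S'-S=HH^\top$ with $H\in\R^{n\times n_z}$, and $|H^\top y|=r(y)$. By \eqref{eq:gram}, $HQ$ corresponds to a point of $\Tor$ for every orthogonal $Q$. This proves the claim.

Now let $M\in\Cert(\Tor)$. The quadratic form of \eqref{eq:cert} at $y$ is a concave function of $\theta^\top y$, and hence of $H_\theta^\top y$. It is positive on the sphere of radius $r(y)$, so it is positive on the ball. Thus $M\in\Cert(\Theta_{\lambda_n})$.

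Conversely, assume that \eqref{eq:cross} fails, and let $y$ be a unit eigenvector of $S$ for $\mu_1$. Suppose that $|H_\theta^\top y|=r(y)$ for some $\theta\in\Tor$. Then $y$ is an eigenvector of $S'=R_\theta R_\theta^\top$ for $\lambda_n$. Restricting $S\preceq S'$ to $y^\perp$ gives \eqref{eq:cross}, a contradiction. By compactness, there is thus $r_1<r(y)$ with $\max_{\Tor}|H_\theta^\top y|<r_1$. For large $s$, the inequality
\[
H_\theta H_\theta^\top\prec r_1^2yy^\top+s(I-yy^\top)
\]
holds on $\Tor$. It has the form \eqref{eq:cert}, with leading block $-ZZ^\top$. It fails at the point of $\Theta_{\lambda_n}$ with $H_\theta=r(y)ye_1^\top$.
\end{proof}

Condition \eqref{eq:cross} says that the least-squares fit pushes each eigenvalue of $WW^\top$ down to or below its lower neighbor.

\subsection{Least squares lowers every eigenvalue}
We need a result from random matrix theory. For $r=\sqrt{n/N}\le\frac12$, the standardized Marchenko--Pastur density is
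\[
\varrho_r(s)=\frac{\sqrt{4-s^2}}{2\pi(1+r^2+rs)},\qquad|s|\le2 .
\]
Let $F_N$ be the distribution function of $N+n+\sqrt{nN}\,s$ when $s$ has this density. Let $\gamma_i$ be its $i/n$-quantile, and put
\[
\ell_i=\sqrt N\,n^{-1/6}\min\{i,n+1-i\}^{-1/3}.
\]
Since $\varrho_r(s)\asymp\sqrt{4-s^2}$, we have $\gamma_{i+1}-\gamma_i\asymp\ell_i$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $WW^\top$, chosen as measurable functions of this matrix.

\begin{theorem}[Theorems 2.8 and 2.10, \cite{bekyy2014}]\label{th:rig}
Let Assumption~\ref{as:noise} hold, and let $4n\le N\le n^D$ for a constant $D$. For every fixed $\eta>0$, w.h.p.
\begin{equation}\label{eq:rig}
|\lambda_i-\gamma_i|\le n^\eta\ell_i,\qquad(v_i^\top w_t)^2\le n^\eta
\end{equation}
for all $i$ and $t$.
\end{theorem}

The second bound is the delocalization of the right singular vectors of $W$. For $|i-j|\le k$, the ratio $\ell_i/\ell_j$ lies between $(k+1)^{-1/3}$ and $(k+1)^{1/3}$. Hence \eqref{eq:rig} implies, for $1\le k<j$ and all $x$,
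\begin{align}
\lambda_j-\lambda_{j-1}&\le Cn^\eta\ell_j,\label{eq:gap}\\
\lambda_j-\lambda_{j-k}&\ge(ck^{2/3}-3n^\eta k^{1/3})\,\ell_j,\label{eq:spread}\\
\#\{i\mid\lambda_i\le x\}&=nF_N(x)+O(n^{2\eta}).\label{eq:count}
\end{align}

\begin{prop}\label{pr:shift}
Let Assumptions~\ref{as:noise} and~\ref{as:pe} hold. There are constants $c_*\ge4$ and $c_0>0$, depending only on $K$ and $b$, with the following property. If $n_z\ge n$ and $c_*n\le N\le n^D$, then w.h.p.\ $\|E\|\le n_z/c_0$ and
\begin{equation}\label{eq:shift}
\mu_j\le\lambda_j-\min\{c_0n_z/2,\ n^{1/5}\ell_j\}\qquad\text{for all }j .
\end{equation}
\end{prop}
\begin{proof}
Let $\mathcal E$ be the event on which Assumption~\ref{as:pe} and \eqref{eq:rig} with $\eta=1/10$ hold. On $\mathcal E$, we have $\lambda_n\le3N$ for large $n$.

\emph{Step 1: Two uniform bounds.}
For fixed unit vectors $y,q$ and $s>0$, the variable
\[
\exp\big(s\,q^\top ZW^\top y-s^2K^2|Z^\top q|^2/2\big)
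\]
is the final value of a supermartingale started at one. Therefore
\[
\Prob[\mathcal E,\ q^\top ZW^\top y>x]\le e^{-x^2/(2K^2bN)} .
\]
A union bound over $\frac14$-nets of both spheres gives $\|ZW^\top\|^2\le CN(n+n_z)$ w.h.p. By \eqref{eq:E}, $\|E\|\le Cn_z$.

Next, let $\alpha_t=\min\{1,|z_t|^2/(bn_z)\}$ and $T=\sum_t\alpha_tw_tw_t^\top$. For a unit vector $y$, the variable $y^\top w_t$ has unit variance and a bounded fourth moment. Hence $\E[1-e^{-(y^\top w_t)^2}]\ge c_1>0$. Since $1-e^{-\alpha x}\ge\alpha(1-e^{-x})$ for $\alpha\in[0,1]$, and $\alpha_t$ is predictable,
\[
\E\exp\Big(-y^\top Ty+c_1\sum_t\alpha_t\Big)\le1 .
\]
On $\mathcal E$, we have $\sum_t\alpha_t\ge N/b^2$. So the probability that $\mathcal E$ holds and $y^\top Ty\le c_1N/(2b^2)$ is at most $e^{-c_1N/(2b^2)}$. On $\mathcal E$, the map $y\mapsto(y^\top Ty)^{1/2}$ is $\sqrt{3N}$-Lipschitz, so a net of constant mesh with $e^{Cn}$ points suffices. For large $c_*$ we obtain, w.h.p.,
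\begin{equation}\label{eq:T}
\sum_t|z_t|^2w_tw_t^\top\succeq c_2Nn_zI .
\end{equation}

\emph{Step 2: A lower bound on $E$ along eigenvectors.}
Let $k=\lfloor n^{1/3}\rfloor$, and call the span of at most $k$ consecutive vectors $v_i$ a \emph{window}. We show that w.h.p.
\begin{equation}\label{eq:window}
v^\top Ev\ge c_0n_z\quad\text{for every unit $v$ in every window.}
\end{equation}
The vectors $v_i$ depend on the whole noise sequence, so $v^\top w_t$ is not adapted to the natural filtration. We therefore change the filtration.

By symmetry, we may write $w_t=\epsilon_t\tilde w_t$. Here $\tilde W$ is a copy of $W$, and the $\epsilon_t$ are independent uniform signs, independent of $(\zeta,\tilde W)$. Let $\mathcal G_t$ be generated by $\zeta$, all of $\tilde W$, and $\epsilon_0,\dots,\epsilon_{t-1}$. Then $z_t$ is $\mathcal G_t$-measurable. Since $WW^\top=\tilde W\tilde W^\top$, all windows are $\mathcal G_0$-measurable.

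For a $\mathcal G_0$-measurable unit vector $v$ in a window,
\[
ZW^\top v=\sum_t\epsilon_tq_t,\qquad q_t=(v^\top\tilde w_t)z_t,
\]
and $q_t$ is $\mathcal G_t$-measurable. Put $V=\sum_tq_tq_t^\top$. On the event \eqref{eq:T}, we have $\tr V\ge a:=c_2Nn_z$. On $\mathcal E$, we have $(v^\top w_t)^2\le kn^{1/10}$, and thus $V\preceq\beta I$ with $\beta=bNkn^{1/10}$. By Lemma~\ref{le:mart} (Appendix), the probability that these two bounds hold and $|ZW^\top v|^2\le a/4$ is at most
\[
e^{-a/(16\beta)}\le\exp(-cn^{17/30}).
\]
Nets of constant mesh for all windows contain at most $ne^{Ck}$ points in total. Hence, w.h.p., every net point satisfies
\[
v^\top Ev\ge|ZW^\top v|^2/(bN)\ge c_2n_z/(4b).
\]
By Step~1, $v\mapsto(v^\top Ev)^{1/2}$ is $C\sqrt{n_z}$-Lipschitz. A sufficiently small constant mesh therefore gives \eqref{eq:window}. We decrease $c_0$ so that also $\|E\|\le n_z/c_0$.

\emph{Step 3: From windows to eigenvalues.}
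Fix $j$, and let $g$ be the minimum in \eqref{eq:shift}. Split $y\in\operatorname{span}\{v_1,\dots,v_j\}$ as $y=y_1+y_2$, where $y_1$ contains the components with indices above $j-k$. For $s\in(0,\frac12]$ and all vectors $p,q$, completing the square gives
\[
|p+q|^2\ge s|p|^2-2s|q|^2 .
\]
With $p=E^{1/2}y_1$, $q=E^{1/2}y_2$ and $s=g/(c_0n_z)$, this yields
\[
y^\top Ey\ge g|y_1|^2-2gc_0^{-2}|y_2|^2 .
\]
If $j\le k$, then $y_2=0$. Otherwise, \eqref{eq:spread} gives, for large $n$,
\[
\lambda_j-\lambda_{j-k}\ge cn^{2/9}\ell_j\ge(1+2c_0^{-2})g .
\]
In both cases $y^\top Sy=y^\top WW^\top y-y^\top Ey\le(\lambda_j-g)|y|^2$. The Courant--Fischer theorem now gives \eqref{eq:shift}.
\end{proof}

\begin{remark}
Exploiting the sign symmetry of the noise is the idea behind sign-perturbed sums \cite{csaji2015}. Here it lets us reveal the Gram matrix of the noise in advance without losing the martingale structure. Lemma~\ref{le:mart} is a lower-tail counterpart of the self-normalized bounds in \cite{abbasi2011}.
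\end{remark}

\subsection{Sample-size thresholds}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:noise} and~\ref{as:pe} hold, with $n_z\ge n$ and $c_*n\le N\le n^D$. Fix $\varepsilon\in(0,\frac13)$. The following statements hold w.h.p.
\begin{enumerate}[label=\alph*)]
\item If $N\le n^{1/3-\varepsilon}n_z^2$, then $\Cert(\Tor)=\Cert(\Theta_{\lambda_n})$. If in addition $t_n=o(\min\{n_z/\sqrt N,n^{1/30}\})$, then every certificate for $\Tor$ is a certificate for
\[
\hat\theta+(1-o(1))(\Theta_{\tau_n}-\hat\theta).
\]
\item If $N\ge n^{1/3+\varepsilon}n_z^2$, then $\Cert(\Tor)\ne\Cert(\Theta_{\lambda_n})$. Moreover, there is a unit vector $y$ with
\[
\max_{\Tor}|H_\theta^\top y|=o\Big(\max_{\Theta_{\lambda_n}}|H_\theta^\top y|\Big).
\]
\item If $N\le n^{1-\varepsilon}n_z^2$, then
\[
\err(\Tor)\ge(2-o(1))(n/N)^{1/4}.
\]
If $N/(nn_z^2)\to\infty$, then $\err(\Tor)=o((n/N)^{1/4})$.
\item If $t_n=o(\sqrt n)$, then
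\[
\err(\Theta_{\tau_n})\le(2+o(1))(n/N)^{1/4}+C\sqrt{n_z/N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the events of Proposition~\ref{pr:shift} and of Theorem~\ref{th:rig} with $\eta=\varepsilon/10$.

\emph{a)} We have $\ell_j\le\ell_1=\sqrt Nn^{-1/6}\le n^{-\varepsilon/2}n_z$. So the gap in \eqref{eq:gap} is smaller than the shift in \eqref{eq:shift}. This gives \eqref{eq:cross}, and Theorem~\ref{th:det} applies.

For the second claim, it suffices to place the contracted set inside $\Theta_{\lambda_n}$. This is immediate if $\tau_n\le\lambda_n$. Otherwise,
\[
\lambda_nI-S\succeq\frac{\lambda_n-\mu_n}{\tau_n-\mu_n}\,(\tau_nI-S).
\]
By \eqref{eq:rig} and \eqref{eq:shift},
\begin{align*}
\tau_n-\lambda_n&\le\sqrt N\,(Ct_n+n^{\eta-1/6}),\\
\lambda_n-\mu_n&\ge\sqrt N\min\{c_0n_z/(2\sqrt N),\,n^{1/30}\}.
\end{align*}
The first bound is negligible compared with the second. Hence the fraction above is $1-o(1)$.

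\emph{b)} Now $\|E\|\le Cn^{-\varepsilon/2}\ell_1$. Let $k=\lceil n^{\varepsilon/4}\rceil$. Since $\gamma_{k+1}-\gamma_1\asymp k^{2/3}\ell_1$, we obtain $\mu_{k+1}-\mu_1\ge ck^{2/3}\ell_1$ from \eqref{eq:rig} and Weyl's inequality. Thus some $j\le k$ satisfies
\[
\mu_{j+1}-\mu_j\ge ck^{-1/3}\ell_1 .
\]
Let $y_1,\dots,y_n$ be orthonormal eigenvectors of $S$. For $\theta\in\Tor$, let $P$ project onto the eigenvectors of $S'=R_\theta R_\theta^\top$ for $\lambda_1,\dots,\lambda_j$. The numbers $p_i=|Py_i|^2$ lie in $[0,1]$ and sum to $j$. Consequently,
\begin{align*}
(\mu_{j+1}-\mu_j)\sum_{i\le j}(1-p_i)&\le\tr(PS)-\sum_{i\le j}\mu_i\\
&\le\sum_{i\le j}(\lambda_i-\mu_i)\le j\|E\|,
\end{align*}
where the second step uses $S\preceq S'$. It follows that $1-p_1=O(n^{-\varepsilon/6})$. With $y=y_1$, we get
\[
|H_\theta^\top y|^2\le\lambda_j-\mu_1+(1-p_1)(\lambda_n-\lambda_j)=o(\sqrt{nN}).
\]
Over $\Theta_{\lambda_n}$, the maximum of $|H_\theta^\top y|^2$ is $\lambda_n-\mu_1\ge(4-o(1))\sqrt{nN}$. By the proof of Theorem~\ref{th:det}, the two maxima would agree under \eqref{eq:cross}. So \eqref{eq:cross} fails, and the certificates differ.

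\emph{c)} Fix a small $\alpha>0$, and put $j=\lceil\alpha n\rceil$ and $j'=n+1-j$. For $j\le i\le j'$, we have
\[
\ell_i\le C\alpha^{-1/3}\sqrt{N/n}\le C\alpha^{-1/3}n^{-\varepsilon/2}n_z .
\]
As in a), $\mu_{i+1}\le\lambda_i$ for $j\le i<j'$. The function $\xi$ of Lemma~\ref{le:inter} (Appendix) is therefore at least one on $[\lambda_j,\lambda_{j'})$. It is nonnegative everywhere because $E\succeq0$. That lemma yields $\theta\in\Tor$ with
\[
\|H_\theta\|^2\ge\lambda_{j'}-\lambda_j\ge(4-C\alpha^{2/3}-o(1))\sqrt{nN}.
\]
As $\Tor$ is symmetric about $\hat\theta$, we have $\sqrt N\err(\Tor)\ge\|H_\theta\|$. Letting $\alpha\to0$ proves the first claim.

For the second claim, every $\theta$ satisfies
\begin{equation}\label{eq:tri}
\|(\theta-\theta_*)Z\|\le\|H_\theta\|+\|E\|^{1/2}.
\end{equation}
On $\Tor$, we have $\|H_\theta\|^2\le\tr(H_\theta H_\theta^\top)=\tr E\le Cnn_z$, which is $o(\sqrt{nN})$.

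\emph{d)} On $\Theta_{\tau_n}$, we have $\|H_\theta\|^2\le\tau_n-\lambda_1+\|E\|$. Moreover, $\tau_n-\lambda_1=(4+o(1))\sqrt{nN}$ by \eqref{eq:rig}. Now apply \eqref{eq:tri}.
\end{proof}

Part a) covers thresholds that can be implemented. The choice $t_n=n^{-1/6+\varepsilon/4}$ is admissible in the whole range of a), and by \eqref{eq:rig} the set $\Theta_{\tau_n}$ then contains $\theta_*$ w.h.p. The Gaussian choice of \cite{braendle2026} is admissible for fixed $\delta$ and $N=o(n_z^2)$. In these cases, whatever a valid spectral noise set certifies is also certified by the QMI, after a vanishing contraction. Part b) shows that the comparison with the oracle cannot be extended. It does not assert that an implementable noise set attains the oracle's gain.

\subsection{Arbitrary noise sets}
A noise set need not be spectral. It may test whiteness, bound individual samples, or prefer certain coordinates. The next result covers all these cases and needs neither stability nor Assumption~\ref{as:pe}.

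\begin{theorem}\label{th:any}
Let $W$ have independent standard Gaussian entries. Suppose that $z_t$ contains an input $u_t\in\R^m$, where the $u_t$ are independent standard Gaussian vectors, independent of $W$. Fix $\varepsilon\in(0,1)$, and let
\[
c_{**}(n+m)\le N\le\min\{n^{1-\varepsilon}m^2,\ n^D\},
\]
where $c_{**}$ is a sufficiently large absolute constant. Let $\W$ be any deterministic Borel set with $\Prob[W\in\W]\ge1-\delta$. Then, with probability at least $1-\delta-o(1)$,
\[
\err(\Theta(\W))\ge(2-o(1))(n/N)^{1/4}.
\]
The $o(1)$ terms do not depend on $\W$, $\delta$, $\phi$ or $\theta_*$.
\end{theorem}
\begin{proof}
Stack the inputs in $U\in\R^{m\times N}$, and put
\[
O=(UU^\top)^{-1/2}U,\quad G=WO^\top,\quad W_\perp=W-GO .
\]
Then $WW^\top=S_U+GG^\top$, where $S_U=W_\perp W_\perp^\top$ has the law of the Gram matrix of $N-m$ noise samples. In this proof, $\mu$ denotes the spectrum of $S_U$, and $\xi$ is the function of Lemma~\ref{le:inter}. Interlacing gives $0\le\xi\le m$.

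\emph{Step 1: Estimating $\xi$.}
Apply \eqref{eq:count} to both matrices, with $\eta=\varepsilon/10$. W.h.p., uniformly in $x$,
\[
\xi(x)=-n\int_{N-m}^N\partial_\nu F_\nu(x)\,d\nu+O(n^{\varepsilon/5}).
\]
Let $r=\sqrt{n/\nu}$ and $s=(x-\nu-n)/\sqrt{n\nu}$, and let $\Psi_r$ be the distribution function of $\varrho_r$. Differentiating $F_\nu(x)=\Psi_r(s)$ gives
\[
-n\,\partial_\nu F_\nu(x)=r\Big[\big(1+\tfrac{rs}2\big)\varrho_r(s)+\tfrac{r^2}2\,\partial_r\Psi_r(s)\Big].
\]
From $|\partial_r\varrho_r|\le C\varrho_r$ and $\int\partial_r\varrho_r=0$, we obtain
\[
|\partial_r\Psi_r|\le C\min\{\Psi_r,1-\Psi_r\}\le C\varrho_r .
\]
For large $c_{**}$, the derivative $-n\partial_\nu F_\nu(x)$ thus lies between $r\varrho_r(s)/2$ and $2r\varrho_r(s)$, and it is at most $\frac12$. Since $m\ge n^{\varepsilon/2}$, it follows that $\xi\le m-1$ everywhere.

Fix $\alpha\in(0,1)$, and let $x_\pm=N+n\pm(2-\alpha)\sqrt{nN}$. For $x\in[x_-,x_+)$, we have $|s|\le2-\alpha/2$ as long as $N-\nu\le\min\{m,\alpha\sqrt{nN}/4\}$. Integrating over these $\nu$ only, and using $m\sqrt{n/N}\ge n^{\varepsilon/2}$, we find a constant $c_\alpha>0$ with
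\[
\xi(x)\ge c_\alpha\min\{n^{\varepsilon/2},n\}-O(n^{\varepsilon/5})\ge1 .
\]

\emph{Step 2: A second copy of the noise.}
By Lemma~\ref{le:inter}, there is $H_0\in\R^{n\times m}$ such that $\diag(\mu)+H_0H_0^\top$ has spectrum $\lambda$. On the event of Step~1, we can also require $\|H_0\|^2\ge x_+-x_-$. All conditions are semialgebraic, so $H_0$ can be chosen as a Borel function of $(\mu,\lambda)$.

Draw $Q$ uniformly among the orthogonal matrices with $S_U=Q\diag(\mu)Q^\top$. Set $H=\pm QH_0$, with the sign that maximizes $\|G-H\|$. Then $\|G-H\|\ge\|H_0\|$. Define
\[
R=W_\perp+HO .
\]
We claim that $R$ has exactly the law of $W$.

Left multiplication of $W$ by an orthogonal matrix preserves the law of $(W,U)$ and leaves $(\mu,\lambda)$ unchanged. Hence $Q$ is Haar distributed and independent of $(\mu,\lambda)$. The matrix
\[
RR^\top=Q\big(\diag(\mu)+H_0H_0^\top\big)Q^\top
\]
is therefore invariant in law under orthogonal conjugation, and it has spectrum $\lambda$. So it has the law of $WW^\top$.

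Next, for orthogonal $T\in\R^{N\times N}$, the map $(W,U)\mapsto(WT,UT)$ preserves the joint law. It leaves $S_U$, $G$ and $H$ unchanged and sends $R$ to $RT$. The law of a right-invariant random matrix is determined by the law of its Gram matrix. This proves the claim.

Finally, let $\theta$ arise from $\theta_*$ by adding $(G-H)(UU^\top)^{-1/2}$ to the columns that multiply $u_t$. Then $R_\theta=R$, so
\[
\Prob[\theta\in\Theta(\W)]=\Prob[W\in\W]\ge1-\delta .
\]
On the event of Step~1,
\[
\|(\theta-\theta_*)Z\|^2=\|G-H\|^2\ge(4-2\alpha)\sqrt{nN}.
\]
Letting $\alpha\to0$ completes the proof.
\end{proof}

Suppose that the hypotheses of Theorems~\ref{th:main} and~\ref{th:any} hold and that $Nn/n_z^2\to\infty$. The lower bound then matches Theorem~\ref{th:main}\,d). In this range, the estimator of \cite{braendle2026} has the optimal error, including the constant $2$, for every fixed $\delta$.

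\begin{remark}
Theorem~\ref{th:any} requires that $\W$ does not depend on the realized inputs. Least-squares confidence ellipsoids, such as those in \cite{umenberger2019}, bound the correlation between noise and regressors, and so they are not covered. In the range above, some dependence of $\W$ on the data is thus necessary for an improvement.
\end{remark}

\section{Examples}
The following examples are analytical. They illustrate the assumptions and the ranges of the results.

\emph{Linear systems:}
Let $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_0=0$ and independent standard Gaussian noise and inputs. Suppose that $m\le n$, and that $\sum_k\|A^k\|$ and $\|B\|$ are bounded uniformly in $n$. For a unit vector $q$, the vector $Z^\top q$ is the image of a standard Gaussian vector under a linear map of bounded norm, and $N-1\le\E|Z^\top q|^2\le CN$. Gaussian concentration and a net give the first part of Assumption~\ref{as:pe} for $N\ge Cn$. Concentration of $|z_t|$ gives the second part for $N\le n^D$.

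Even with a single input, the oracle therefore yields no additional certificate for $Cn\le N\le n^{7/3-\varepsilon}$. It does not reduce the leading term of the error for $n\ll N\le n^{3-\varepsilon}$. At $N=n^2$, for example, its error is $(2+o(1))n^{-1/4}$, while the least-squares error is $O(n^{-1/2})$.

\emph{Two-sided bounds:}
For the refinement proposed in \cite{braendle2026}, no restriction on $N$ is needed. Let $n_z\ge n$ and $S\preceq\tau I$. If $H_\theta H_\theta^\top=\tau I-S$, all singular values of $R_\theta$ equal $\sqrt\tau$, so $R_\theta$ satisfies every lower bound up to $\sqrt\tau$. For these $\theta$, the vectors $H_\theta^\top y$ fill the sphere of squared radius $y^\top(\tau I-S)y$. By the concavity argument in the proof of Theorem~\ref{th:det}, adding the lower bound leaves $\Cert(\Theta_\tau)$ unchanged.

\emph{A gain for long experiments:}
Let the noise be Gaussian, let the hypotheses of Theorem~\ref{th:main} hold, and let $N/(nn_z^2)\to\infty$. Take the noise set $\{W\mid\tr(WW^\top)\le q\}$, where $q$ is the $0.95$-quantile of the $\chi^2_{nN}$ distribution. By \eqref{eq:gram}, its parameters satisfy
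\[
\|H_\theta\|^2\le q-\tr(WW^\top)+\tr E .
\]
Here $\tr E=o(\sqrt{nN})$ w.h.p. Moreover, $(q-\tr(WW^\top))/\sqrt{2nN}$ tends to a Gaussian variable with unit variance and mean below $1.645$. By \eqref{eq:tri}, the error is at most $1.53\,(n/N)^{1/4}$ with limiting probability at least $\frac12$. For $m\asymp n_z$, the factor $n^{1-\varepsilon}$ in Theorem~\ref{th:any} therefore cannot be replaced by $n^{1+\varepsilon}$.

\section{Conclusion}
We determined when finer information on the singular values of the noise helps set-membership estimation. Under Assumptions~\ref{as:noise} and~\ref{as:pe}, with $n_z\ge n$ and $n\to\infty$, complete information of this kind adds no quadratic certificate until $N\approx n^{1/3}n_z^2$. It does not improve the order of the worst-case error until $N\approx nn_z^2$. For Gaussian noise and enough white Gaussian inputs, the same error bound holds for every fixed noise set. Open problems include the behavior inside the two threshold windows, asymmetric noise, and certificates with parameter-dependent Lyapunov functions.

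\appendix
Part i) of the next lemma is classical \cite{thompson1976}.

\begin{lemma}\label{le:inter}
Let $S$ be symmetric with eigenvalues $\mu_1\le\dots\le\mu_n$. For given $\lambda_1\le\dots\le\lambda_n$, define
\[
\xi(x)=\#\{i\mid\mu_i\le x\}-\#\{i\mid\lambda_i\le x\},
\]
and suppose that $0\le\xi\le p$ for an integer $p$.
\begin{enumerate}[label=\roman*)]
\item There is $H\in\R^{n\times p}$ such that $S+HH^\top$ has spectrum $\lambda$.
\item If $\xi\ge1$ on a nonempty interval $[x_-,x_+)$, and if either $p\ge n$ or $\xi\le p-1$ everywhere, then $H$ can be chosen with $\|H\|^2\ge x_+-x_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) With $\mu_i=\infty$ for $i>n$, the hypothesis reads $\mu_i\le\lambda_i\le\mu_{i+p}$. The sequences $\lambda_i^{(k)}=\min\{\lambda_i,\mu_{i+k}\}$, $k=0,\dots,p$, lead from $\mu$ to $\lambda$ and satisfy
\[
\lambda_i^{(k)}\le\lambda_i^{(k+1)}\le\lambda_{i+1}^{(k)} .
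\]
Each such step is realized by adding a matrix $hh^\top$, by the converse of rank-one interlacing \cite[Section~4.3]{horn2013}.

ii) Since $\xi(x_-)\ge1$, there is a largest eigenvalue $\mu_j\le x_-$. Let $y$ be a unit eigenvector for it. Then $\xi\ge1$ on $[\mu_j,x_+)$. Replacing $S$ by $S_1=S+(x_+-\mu_j)yy^\top$ subtracts the indicator of this interval from $\xi$, so the new function is still nonnegative. If $\xi\le p-1$, apply i) to $S_1$ with $p-1$ columns. If $p\ge n$, apply it with $n$ columns. In both cases the total increment is positive semidefinite, has rank at most $p$, and dominates $(x_+-\mu_j)yy^\top$.
\end{proof}

\begin{lemma}\label{le:mart}
Let $(\mathcal G_t)$ be a filtration. Let $q_t$ be $\mathcal G_t$-measurable vectors, and let $\epsilon_t$ be $\mathcal G_{t+1}$-measurable uniform signs, independent of $\mathcal G_t$. Put $Y_t=\sum_{s<t}\epsilon_sq_s$ and $V_t=\sum_{s<t}q_sq_s^\top$. Then, for all $a,\beta>0$,
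\[
\Prob\big[|Y_N|^2\le\tfrac a4,\ \tr V_N\ge a,\ V_N\preceq\beta I\big]\le e^{-a/(16\beta)} .
\]
\end{lemma}
\begin{proof}
Replace $q_t$ by zero from the first $t$ with $V_{t+1}\npreceq\beta I$ onward. This preserves predictability and changes nothing on the event in question. We may thus assume $V_N\preceq\beta I$. Define
\[
P_t=(2\beta I-V_t)^{-1},\qquad\Phi_t=Y_t^\top P_tY_t,
\]
so that $(2\beta)^{-1}I\preceq P_t\preceq\beta^{-1}I$. The variables
\[
\alpha_t=q_t^\top P_{t+1}q_t,\qquad d_t=q_t^\top P_{t+1}Y_t
\]
are $\mathcal G_t$-measurable, and $|q_t|^2/(2\beta)\le\alpha_t\le1$. The Sherman--Morrison formula gives
\[
\Phi_{t+1}-\Phi_t=\alpha_t+2\epsilon_td_t+\frac{d_t^2}{1+\alpha_t}.
\]
Consequently,
\[
\E\big[e^{(\alpha_t-\Phi_{t+1}+\Phi_t)/4}\mid\mathcal G_t\big]\le\cosh(d_t/2)\,e^{-d_t^2/8}\le1,
\]
and hence $\E\exp\big((\sum_t\alpha_t-\Phi_N)/4\big)\le1$. On the event in question, $\sum_t\alpha_t\ge a/(2\beta)$ and $\Phi_N\le a/(4\beta)$. Markov's inequality gives the claim.
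\end{proof}

\end{document}
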